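# Anytime Convergence of Gradient Descent on a Fixed Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known lower bounds on the anytime convergence of gradient descent choose a new hard function for each stopping time. We ask what a stepsize schedule can achieve when the function is chosen first. For general smooth convex objectives, the order of quantifiers makes little difference: in every fixed dimension, a rate that holds for each function separately holds uniformly, relative to the radius of the trajectory. For objectives with power-like growth, the polynomial barriers disappear. Given any $\psi(T)=o(\sqrt T)$, one predetermined schedule has error at most $e^{-\psi(T)}$ on every such function at all large $T$, and the threshold $\sqrt T$ is sharp.

## 1 Introduction

Let $\mathcal F_d$ be the class of convex functions $f:\mathbb R^d\to\mathbb R$ that are $L$-smooth and attain their minimum $f^*$. By rescaling, we take $L=1$. We study gradient descent (GD), $x_{t+1}=x_t-\eta_t\nabla f(x_t)$, with a schedule of nonnegative stepsizes $(\eta_t)_{t=0}^\infty$ fixed in advance. We write $\Sigma_T=\sum_{t<T}\eta_t$, and use $\lesssim$ and $\asymp$ for comparisons up to constants.

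The silver schedule of Altschuler and Parrilo (2025) has error $O(T^{-p})$, where $p=\log_2(1+\sqrt2)$, at the times $T=2^n-1$. Kornowski and Shamir (2024) asked for the best exponent in an *anytime* guarantee

$$f(x_T)-f^*\lesssim \frac{\|x_0-x^*\|^2}{T^{\alpha}}\qquad\text{for all } f \text{ and all } T\geq1. \tag{1}$$

This question is now settled. Zhang et al. (2025) attained $\alpha=2p/(1+p)\approx1.119$. Tsai et al. (2026) ruled out $\alpha>4/3$ using univariate functions. Following Ma and Chen (2026) and Jung et al. (2026), Ye and Liu (2026) proved that $2p/(1+p)$ is optimal in unrestricted dimension; see also Jeong and Hong (2026).

In all these lower bounds, the hard function depends on $T$. It is also piecewise quadratic or strongly convex, so constant steps eventually minimize it at a linear rate. The bounds therefore do not describe a single run of GD that is left going indefinitely. Kornowski and Shamir note this distinction in a footnote: their proof that acceleration needs unbounded steps uses uniformity, while constant steps give $o(1/T)$ on each fixed function (Lee and Wright, 2019).

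We ask how far this distinction goes. Say that a schedule has **individual rate** $\phi$ on a class if $f(x_T)-f^*=O(\phi(T))$ for every $f$ in the class and every $x_0$, with a constant that may depend on both.

**Question 1.** *Which individual rates can a stepsize schedule have? In particular, do the barriers to anytime acceleration survive when the function is fixed before the stopping time?*

We give two answers. On all of $\mathcal F_d$, GD obeys a uniform boundedness principle, and a single univariate function already rules out any given exponent above $4/3$. On functions with power-like growth, the achievable individual rates are exactly those of the form $\exp(-o(\sqrt T))$.

**Closest earlier work.** Davis, Drusvyatskiy and Jiang (2024) showed that short steps interleaved with adaptive Polyak steps locally reach error $\epsilon$ in $O(\log^2(1/\epsilon))$ iterations under fourth-order growth. They do not require convexity. In the convex case, we nearly match this rate at every iterate, with steps that use neither feedback nor the order of growth.

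Our schedule borrows the idea of preparing a long step with many short ones from that work and from Kelner et al. (2022). It also uses geometrically increasing steps, which Ho et al. (2022) analyzed on degenerate homogeneous objectives, and geometrically decreasing steps, which are classical for sharp objectives (Goffin, 1977). Neither progression alone converges on all quadratics.

## 2 Main results

In infinite dimension, hard instances for different stopping times can be placed in orthogonal subspaces. Our first result shows that they can be combined without adding any dimensions.

**Theorem 1.** *Fix $d\ge1$ and a positive sequence $\phi(T)\to0$. If a schedule has individual rate $\phi$ on $\mathcal F_d$, then there is a constant $C$ such that for all $f\in\mathcal F_d$, minimizers $x^*$, initial points $x_0$ and times $T$,*

$$f(x_T)-f^*\le C\,\phi(T)\max_{t\le T}\|x_t-x^*\|^2. \tag{2}$$

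Thus, for schedules that keep $\|x_t-x^*\|$ within a fixed multiple of $\|x_0-x^*\|$, individual and uniform rates coincide in each dimension. Even without this property, (2) recovers both necessary conditions of Kornowski and Shamir, and the exponent of Tsai et al., with no uniformity assumption.

**Corollary 1.** *If a schedule has individual rate $\phi\to0$ on $\mathcal F_1$, then for all large $T$,*

$$\Sigma_T\gtrsim 1/\phi(T)\qquad\text{and}\qquad \eta_T\lesssim 1+\Sigma_T\sqrt{\phi(T+1)}. \tag{3}$$

*Moreover, for every schedule and every $\alpha>4/3$, there are a single $f\in\mathcal F_1$ and a point $x_0$ with $\limsup_{T}T^\alpha(f(x_T)-f^*)=\infty$.*

The function built in the proof of Theorem 1 changes its shape at infinitely many scales. We next consider functions that have one order of growth near their minimizers and one at infinity. Let $r(x)$ be the distance from $x$ to the set of minimizers.

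**Definition 1.** A function $f\in\mathcal F_d$ is **power-like** if there are $1\le q<2<m$ and $C\ge1$ such that, with $\Gamma(r)=\min\{r^m,r^q\}$, every $x$ with $r=r(x)>0$ satisfies:

- (a) $f(x)-f^*\ge\Gamma(r)/C$;
- (b) some point $v$ has $\|x-v\|\le C\|\nabla f(x)\|$ and $\|\nabla f(v)\|\le C\,\Gamma(r)/r$.

Taking $v=x$ in (b) asks that the gradient be no larger than (a) suggests. Other choices of $v$ allow a flat valley with steep walls. The following criteria are easier to check.

**Proposition 1.** *A function $f\in\mathcal F_d$ is power-like if it satisfies one of the local conditions*

- *(L1) $f-f^*\asymp r^m$ for small $r$, for some $m\ge2$;*
- *(L2) $f$ is $C^2$ near a minimizer $x^*$, and for some $m>2$ we have $f(x^*+y)-f^*\asymp\|y\|^m$ for small $y\in\ker\nabla^2f(x^*)$;*

*and one of the global conditions*

- *(G1) $f-f^*\asymp r^q$ for large $r$, for some $q\in[1,2]$;*
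- *(G2) $f$ is the sum of a quadratic and a Lipschitz function.*

By Taylor's theorem, (L2) holds if $f$ has a locally Lipschitz third derivative and fourth-order growth, meaning $f(x)-f^*\gtrsim\|x-x^*\|^4$ near $x^*$. It also holds if $f$ is analytic and has a unique minimizer at which the Hessian has corank at most one.

Constant steps converge only polynomially on such functions: the error is of order $T^{-m/(m-2)}$ when $f$ is locally a multiple of $|x|^m$. Long steps do much better.

**Theorem 2.** *For every positive $\psi(T)=o(\sqrt T)$ there is a schedule with the following property. For every dimension $d$, every power-like $f\in\mathcal F_d$ and every $x_0$,*

$$f(x_T)-f^*\le e^{-\psi(T)}\qquad\text{for all sufficiently large }T.$$

The schedule is explicit and does not depend on $d$, $m$, $q$ or $C$. Since GD decouples over orthogonal sums, the conclusion also holds for finite orthogonal sums of power-like functions with different exponents. The time from which the bound holds depends on $f$ and $x_0$, and earlier errors can be very large.

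The square root cannot be improved, even in dimension one.

**Theorem 3.** *For every schedule, at least one of the following holds with $x_0=1$.*

1. *The iterates are unbounded on $f(x)=\lambda x^2/2$ for some $\lambda\in(0,1]$.*
2. *There is a power-like $f\in\mathcal F_1$, with a Lipschitz third derivative and fourth-order growth, such that $\min_{t\le T}f(x_t)-f^*\ge\exp(-o(\sqrt T))$.*

Quadratics are power-like, so Theorems 2 and 3 answer Question 1 for this class.

**Corollary 2.** *For a positive sequence $\psi$, some schedule has individual rate $e^{-\psi}$ on the power-like functions if and only if $\psi(T)=o(\sqrt T)$.*

Two points remain open. We do not know whether the maximum in (2) can always be replaced by $\|x_0-x^*\|^2$. Also, Definition 1 does not cover every analytic minimum in higher dimension, since several different degenerate orders may be coupled.

## 3 Proofs

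Throughout, $P_T(\lambda)=\prod_{t<T}(1-\eta_t\lambda)$ denotes the $T$-th iterate on $\lambda x^2/2$ from $x_0=1$.

### 3.1 Proof of Theorem 1

**Case 1: $\eta_t\le1$ for all $t\ge\tau$.** Let $H\ge1$ bound all the steps. Convergence on quadratics forces $\Sigma_T\to\infty$. The standard analysis of short steps gives $f(x_T)-f^*\le\|x_\tau-x^*\|^2/(2(\Sigma_T-\Sigma_\tau))$ for large $T$, and smoothness handles bounded $T$. So it suffices to show that $\liminf_T\phi(T)\Sigma_T>0$.

Suppose not. Choose $T_1<T_2<\cdots$ with $\Sigma_{T_1}\ge4H$ and $k\phi(T_k)\Sigma_{T_k}\le16^{-k}$, and let $a_k=4^{-k}$. Define a function of one coordinate by $f(0)=0$ and the following derivative. It vanishes on $(-\infty,0]$, equals $a_k/\Sigma_{T_k}$ on $[a_k,3a_k]$, interpolates linearly between these intervals, and is constant on $[a_1,\infty)$.

Then $f'$ is nondecreasing and $1/H$-Lipschitz, so every GD update is a nondecreasing map. The trajectory from $3a_k$ is at $2a_k$ at time $T_k$. Hence the trajectory from $x_0=1$ has $x_{T_k}\ge2a_k$. This gives $f(x_{T_k})\ge a_k^2/\Sigma_{T_k}\ge k\phi(T_k)$, a contradiction.

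**Case 2: $\eta_t>1$ infinitely often.** We use a gliding hump argument, as in the Banach–Steinhaus theorem. We prescribe a trajectory and then realize it by a Moreau envelope, as in Ma and Chen (2026); see also Taylor et al. (2017).

Given vectors $g_t$ and numbers $F_t$ for $t<n$, set

$$x_0=0,\qquad x_{t+1}=x_t-\eta_tg_t,\qquad p_t=x_t-g_t,\qquad \ell_t(x)=F_t+\langle g_t,x-p_t\rangle .$$

Call these data a *history* of length $n$ if $\ell_s(p_t)\le F_t$ for all $s,t<n$. We use two standard facts.

- For $f\in\mathcal F_d$, the data $g_t=\nabla f(x_t)$ and $F_t=f(x_t)-\frac12\|g_t\|^2$ satisfy these inequalities, and also $\ell_t(x^*)\le f^*$. Both restate the inequality $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac12\|\nabla f(y)-\nabla f(x)\|^2$.
- Let $F$ be closed, proper and convex, with a minimizer. Its envelope $f(x)=\min_p\{F(p)+\frac12\|x-p\|^2\}$ lies in $\mathcal F_d$ and has the same minimum. Moreover, $\nabla f(x)=g$ exactly when $g\in\partial F(x-g)$, and then $f(x)=F(x-g)+\frac12\|g\|^2$.

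In particular, if $F\ge\ell_t$ and $F(p_t)=F_t$ for all $t$, then GD on the envelope of $F$ reproduces the history.

The next lemma steers GD to a place where the past leaves room for a new instance.

**Lemma 1.** *Suppose a history of length $n\geq1$, a point $z$ and a number $c$ satisfy $\max_t\ell_t(z)<c<\min_tF_t$. For every $\epsilon>0$, the history extends to some length $\tau\ge n$ such that $\|x_\tau-z\|<\epsilon$ and*

$$\max_{t<\tau}\ell_t(x_\tau)<\min\Big\{c,\ \min_{t<\tau}F_t\Big\}. \tag{4}$$

*Proof.* Choose $c'<c$ and a closed ball $B$ centered at $z$, of radius in $(0,\epsilon)$, on which $\max_t\ell_t<c'$. Let

$$F=\max\Big\{\ell_0,\dots,\ell_{n-1},\ c'+\tfrac{\theta}{2(1-\theta)}\operatorname{dist}(\cdot,B)^2\Big\}.$$

Take $\theta\in(0,1)$ small enough that $F(p_t)=F_t$ for $t<n$, and such that $\theta\eta_t\ne1$ for every $t$. GD on the envelope $f$ of $F$ extends the history indefinitely. We have $f\ge c'+\frac\theta2\operatorname{dist}(\cdot,B)^2$, with equality near $B$. The hypothesis of the theorem therefore gives $e_t:=\operatorname{dist}(x_t,B)\to0$. Also, $\partial F=\{0\}$ on $B$, so $x_t\notin B$ implies $p_t\notin B$, and hence $F_t>c'$.

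Suppose some iterate lies in $B$, and let $x_\tau$ be the first. Then $F_\tau=c'$, so $\tau\ge n$. For all $s,t<\tau$ we have $\ell_s(x_\tau)\le c'<F_t$, which proves (4).

Now suppose no iterate lies in $B$. From some time $t_1$ on, step $t$ moves the iterate in the direction of $z$ by $\theta\eta_te_t$. Thus $e_{t+1}\le|1-\theta\eta_t|e_t$, and

$$|1-\theta\eta_t|\,e_t\le e_{t_1}\,|P_{t+1}(\theta)/P_{t_1}(\theta)|\longrightarrow0,$$

because GD converges on quadratics. A sufficiently late step with $\theta\eta_t>1$ would therefore land in $B$. So eventually $e_{t+1}=(1-\theta\eta_t)e_t$.

For large $t$ we have $\operatorname{dist}(p_t,B)=(1-\theta)e_t$, so $F_t$ is eventually nonincreasing with limit $c'$. Since every $F_s$ exceeds $c'$, it follows that $F_t=\min_{s\le t}F_s<c$ for all large $t$. Choose such a $t$ with $\eta_t>1$, large enough that $\|x_{t+1}-z\|<\epsilon$. Then $x_{t+1}$ is strictly closer to $B$ than $p_t$ is. Hence $F(x_{t+1})<F_t$, and $\tau=t+1$ satisfies (4). ∎

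Assume that (2) fails for every $C$. Then for any $M$ and $\tau$ there are $h\in\mathcal F_d$ with $\min h=h(0)=0$, a time $T\ge\tau$, and a GD trajectory $y_0,\dots,y_T$ of $h$ in the unit ball, such that

$$h(y_T)>M\phi(T),\qquad h(y_t)-\tfrac12\|\nabla h(y_t)\|^2>0\quad(t\le T). \tag{5}$$

To see this, take a violation of (2) with $C\ge M$ large. Smoothness gives $\phi(T)<1/(2C)$, which forces $T\ge\tau$. By continuity, the violation persists when the function is multiplied by $1-\epsilon$ for a small $\epsilon>0$. Translate and rescale so that the trajectory has radius one. The second expression in (5) is then at least $\epsilon h(y_t)$. This is positive, since GD would otherwise have stopped at a minimizer.

We now build one infinite history in stages $k=1,2,\dots$. Stage $k$ starts with a history of length $\tau$ that satisfies (4) with $c=c_{k-1}$. Initially the history is empty and $c_0=0$. Choose $b$ strictly between the two sides of (4), and then $\delta\in(0,2^{-k}]$ such that for all $t<\tau$,

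$$\ell_t\le b\ \text{ on the ball } B(x_\tau,2\delta),\qquad b+\delta(\|p_t-x_\tau\|+\delta)\le F_t. \tag{6}$$

Only now choose the instance (5), with $M=k/\delta^2$, and call its final time $T_k$. Let $z_k=x_\tau-\delta y_\tau$. For $\tau\le t\le T_k$, append

$$g_t=\delta\nabla h(y_t),\qquad F_t=b+\delta^2\Big(h(y_t)-\tfrac12\|\nabla h(y_t)\|^2\Big)>b,$$

so that $x_t=z_k+\delta y_t$.

We check that this is a history. The new data come from the function $b+\delta^2h((\cdot-z_k)/\delta)$, so they are consistent with each other. They also satisfy $\ell_t(z_k)\le b$, $\|g_t\|\le\delta$ and $\|p_t-z_k\|\le\delta$. The first part of (6) then bounds the old affine functions at the new points. The second part bounds the new affine functions at the old points.

We have $\ell_t(z_k)\le b<F_t$ for all $t\le T_k$. Choose $c_k>b$ close enough to $b$ that

$$c_k<\min\Big\{c_{k-1},\min_{t\le T_k}F_t\Big\},\qquad F_{T_k}+\tfrac12\|g_{T_k}\|^2-c_k\ge k\phi(T_k).$$

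Applying Lemma 1 with $z=z_k$, $c=c_k$ and $\epsilon=2^{-k}$ completes the stage.

Since $\|z_{k+1}-z_k\|\le2^{1-k}$, the points $z_k$ converge to some $z$. The numbers $c_k$ decrease and exceed $\ell_0(z_k)$, so they have a finite limit $c$. In the limit, $\ell_t(z)\le c\le F_t$ for every $t$. Therefore $F=\max\{c,\sup_t\ell_t\}$ attains its minimum $c$ at $z$, and its envelope $f\in\mathcal F_d$ reproduces the whole history. This gives $f(x_{T_k})-f^*\ge k\phi(T_k)$ for all $k$, contradicting the individual rate. ∎

### 3.2 Proof of Corollary 1

We first record what boundedness on each quadratic implies about the steps. Similar averages of $\log|1-\eta\lambda|$ over curvatures appear in Jeong and Hong (2026).

**Lemma 2.** *If $\sup_T|P_T(\lambda)|<\infty$ for each $\lambda\in(0,1]$, then*

$$\sum_{t<T}\log(1+\eta_t)=O(T)\qquad\text{and}\qquad\lim_{\mu\downarrow0}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\log(1+\mu\eta_t)=0 .$$

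*Proof.* For $w\ge0$, consider $\int_1^2\log\frac{1+ws}{|1-ws|}\,ds$, whose integrand is nonnegative. The integral is continuous in $w$, is $O(w)$ near zero, and is bounded at infinity. So it is at most $A\min\{1,w\}$ for an absolute constant $A$.

Fix $\mu\in(0,1/2]$. For $B_\mu$ large enough, the set of $s\in[1,2]$ with $\sup_T\log|P_T(\mu s)|\le B_\mu$ has measure at least $1/2$. Averaging over this set gives

$$\sum_{t<T}\log(1+\mu\eta_t)\le B_\mu+2A\sum_{t<T}\min\{1,\mu\eta_t\}.$$

Taking $\mu=1/2$ proves the first claim. That claim implies that only $O(T/\log(1/\mu))$ of the first $T$ steps exceed $\mu^{-1/2}$. The last sum is therefore $O(T\sqrt\mu+T/\log(1/\mu))$, which proves the second claim. ∎

To obtain (3), apply Theorem 1 to the Huber function of Kornowski and Shamir, given by $f'(x)=\min\{x,\delta\}$ and $f(0)=0$, with $x_0=1$.

For $\delta=1/(2+2\Sigma_T)$, the iterates up to time $T$ stay in $[1/2,1]$ and $f(x_T)\ge\delta/4$. This gives the first bound. For $\delta=1/(1+\Sigma_T)$ we have $x_T=\delta$. If $\eta_T>1$, then $x_{T+1}=-w$ with $w=(\eta_T-1)\delta$, and (2) reads $w^2/2\le C\phi(T+1)\max\{1,w^2\}$. For large $T$ this forces $w\lesssim\sqrt{\phi(T+1)}$, which gives the second bound.

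Now suppose the schedule has individual rate $(T+1)^{-\alpha}$ on $\mathcal F_1$, with $\alpha>4/3$. By (3), for large $T$ and $T/2\le t<T$,

$$\frac{\eta_t}{\Sigma_t}\lesssim\min\{T^{-\alpha/2},\eta_tT^{-\alpha}\}\le T^{-\alpha/2}\min\{1,\eta_tT^{-2/3}\}. \tag{7}$$

Applied to $\lambda x^2/2$, (2) shows that $|P_t(\lambda)|$ can equal its running maximum only when $t\lesssim\lambda^{-1/\alpha}$. Together with Lemma 2, this gives $\log|P_T(\lambda)|\lesssim\lambda^{-3/4}$ for all $T$ and all $\lambda\le1$. For $\lambda\ge1$, Lemma 2 gives $\log|P_T(\lambda)|\lesssim T(1+\log\lambda)$.

Choose $s\in(0,1/2)$ with $1-2s/3<\alpha/2$, and let $I(w)=\int_w^\infty u^{-1-s}\log|1-u|\,du$. The classical value $I(0)=\frac\pi s\cot(\pi s)$ is positive. The integrand is negative below $2$ and positive above it, so $I(w)\gtrsim\min\{1,w^{-s}\}$. Hence, for $0<\mu\le1$,

$$\mu^{-s}\sum_{t<T}\min\{1,\mu\eta_t\}\lesssim\sum_{t<T}\eta_t^sI(\mu\eta_t)=\int_\mu^\infty\frac{\log|P_T(\lambda)|}{\lambda^{1+s}}\,d\lambda\lesssim\mu^{-3/4-s}+T .$$

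Take $\mu=T^{-2/3}$ and use (7) to get $\sum_{T/2\le t<T}\eta_t/\Sigma_t\lesssim T^{1-2s/3-\alpha/2}$. The exponent is negative, so these bounds are summable over dyadic $T$. Since $\Sigma_{t+1}/\Sigma_t=1+\eta_t/\Sigma_t$, the sequence $\Sigma_T$ is bounded, contradicting (3). ∎

### 3.3 Proof of Proposition 1

Once (a) holds for small $r$, convexity gives $f-f^*\gtrsim r$ whenever $r$ is bounded away from zero. Since also $\|\nabla f\|\le r$, both conditions hold on every compact range of positive $r$, with $v=x$. It remains to treat small and large $r$.

**(L1) and (G1).** If the exponent is $2$, then $r^2\lesssim f-f^*\le r\|\nabla f\|$. We take $v$ to be the nearest minimizer, and any admissible exponent works in Definition 1. Otherwise, take $v=x$ and let $u$ be the unit vector along $\nabla f(x)$. Convexity gives $r\|\nabla f(x)\|\le f(x+ru)-f^*\lesssim\Gamma(r)$.

**(G2).** Take $q=1$ and write $\nabla f(x)=Qx+O(1)$. Let $v$ be the projection of $x$ onto $\ker Q$. Then $\|\nabla f(v)\|\lesssim1$ and $\|x-v\|\lesssim1+\|\nabla f(x)\|$. This suffices, because $\|\nabla f(x)\|\ge(f(x)-f^*)/r\gtrsim1$ for large $r$.

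**(L2).** Assume $x^*=0$ and $f^*=0$, and let $V=\ker\nabla^2f(0)$. Write a small $x$ as $y+z$ with $y\in V$ and $z\in V^\perp$, so that $f(z)\asymp\|z\|^2$. For $\epsilon\in(0,1)$, convexity gives

$$2f(y/2)\le f(x)+f(-z),\qquad 2f(\epsilon z/2)\le\epsilon f(x)+f(-\epsilon y).$$

Thus $\|y\|^m\lesssim f(x)+\|z\|^2$ and $\|z\|^2\lesssim f(x)/\epsilon+\epsilon^{m-2}\|y\|^m$. Fixing a small $\epsilon$ yields $f(x)\gtrsim\|z\|^2+\|y\|^m\gtrsim\|x\|^m$. This proves (a), and shows that the minimizer is unique.

For (b), let $v$ minimize $f$ on $x+V^\perp$. Both $x$ and $v$ lie in a small sublevel set, on which $f$ is strongly convex along $V^\perp$. Hence $\|x-v\|\lesssim\|\nabla f(x)\|$. The gradient $\nabla f(v)$ lies in $V$. If it is nonzero, let $u$ be its unit direction. Then convexity gives $r\|\nabla f(v)\|\le f(y+ru)-f(v)\lesssim r^m$. ∎

### 3.4 Proof of Theorem 2

**The schedule.** Let

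$$\omega_n=\sup_{T\ge n}\frac{\psi(T)}{\sqrt T},\qquad K_n=\lceil\omega_n^{-1/2}\rceil,\qquad J_n=2^n,\qquad N_n=K_nJ_n .$$

Then $K_n$ is nondecreasing, $K_n\to\infty$ and $\omega_nK_n\to0$. The schedule consists of epochs $n=1,2,\dots$. In epoch $n$, a *round at level $j$* consists of $N_n$ unit steps followed by one step of size $2^j$. The epoch has three parts:

1. $K_n$ rounds at each of the levels $J_{n-1},J_{n-1}-1,\dots,0$;
2. $N_n$ unit steps;
3. $K_n$ rounds at each of the levels $0,1,\dots,J_n$.

The first two parts recover from any earlier overshoot, and the third makes new progress. Fix a power-like $f$, and set

$$A=32C,\qquad\theta=2^{-m}/C,\qquad u_0=\theta/A^2,\qquad\kappa(R)=\Gamma(R)/R^2 .$$

Recall that a unit step increases neither $r$ nor $\|\nabla f\|$, and decreases $f$ by at least $\frac12\|\nabla f\|^2$.

**Lemma 3.** *If $r(x)\le R$, then after $N$ unit steps from $x$, the gradient has norm at most $R\max\{A\kappa(R),2^{1-N/A}\}$.*

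*Proof.* Let $G=\|\nabla f(x)\|\le R$ and $\delta=CR\kappa(R)$. We may assume $G>0$. Since $\Gamma(r)/r$ is nondecreasing, the point $v$ from (b) has $\|\nabla f(v)\|\le\delta$. Let $x'$ be the iterate after $k=\lceil16C\rceil\le A$ unit steps, and let $G'=\|\nabla f(x')\|$. By convexity,

$$\tfrac k2G'^2\le f(x)-f(x')\le G\|x-v\|+\delta\|v-x'\|\le CG^2+\delta(C+k)G .$$

So $G'^2\le G^2/8+4\delta G$, which gives $G'\le G/2$ whenever $G\ge32\delta$. Repeating the argument, the gradient norm halves every $k$ steps until it is at most $32\delta=AR\kappa(R)$. ∎

**Lemma 4.** *Suppose a round at level $j$ of epoch $n$ starts with $r\le R$, and that $u:=2^j\kappa(R)\le u_0$. Then it ends with*

$$r^2\le(1-\theta u+\epsilon_n^2)R^2,\qquad\text{where }\epsilon_n=2^{J_n+1-N_n/A}.$$

*Proof.* Let $r'\le R$ be the distance just before the last step. By Lemma 3, that step has length at most $R\max\{Au,\epsilon_n\}$. Expand the squared distance to the nearest minimizer, and use convexity, (a) and $A^2u\le\theta$. The round ends with

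$$r^2\le r'^2-2^{j+1}\Gamma(r')/C+(\theta u+\epsilon_n^2)R^2 .$$

If $r'\ge R/2$, then $\Gamma(r')\ge2^{-m}\Gamma(R)$, so the first two terms sum to at most $(1-2\theta u)R^2$. If $r'<R/2$, they sum to at most $R^2/4\le(1-2\theta u)R^2$. ∎

Define the radii

$$\rho_j=(u_02^{-j})^{1/(m-2)}<1<R_j=(2^j/u_0)^{1/(2-q)} .$$

The condition $2^j\kappa(R)\le u_0$ holds exactly when $R\le\rho_j$ or $R\ge R_j$.

Epoch $n$ has at most $3N_n$ rounds, and $\epsilon_n\le2^{-N_n/(2A)}$ for large $n$. Hence, for all large $n$,

$$\epsilon_n^2\le\theta u_02^{-J_n},\qquad(1+\epsilon_n^2)^{3N_n}\le4,\qquad CR_0^2/N_n\le\Gamma(\rho_0). \tag{8}$$

For $R\in[\rho_{j+1},\rho_j]\cup[R_j,R_{j+1}]$ we have $u\in[u_0/2,u_0]$. By Lemma 4 and (8), a round at level $j$ then improves the bound $r\le R$ by the fixed factor $\sqrt{1-\theta u_0/4}$. The ratios $\rho_j/\rho_{j+1}$ and $R_{j+1}/R_j$ do not depend on $j$, while $K_n\to\infty$. So in all late epochs, the $K_n$ rounds at level $j$ have the following effect:

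$$r\le R_{j+1}\ \text{ becomes }\ r\le R_j,\qquad\text{and}\qquad r\le\rho_j\ \text{ becomes }\ r\le\rho_{j+1}. \tag{9}$$

In both cases the starting bound holds at all intermediate iterates.

**Every late epoch ends near a minimizer.** Let $s_n$ be the value of $r$ at the start of epoch $n$. Lemma 4 applies to every round of this epoch with any $R\ge R_{J_n}$. So (8) gives $s_{n+1}\le2\max\{s_n,R_{J_n}\}$ for large $n$. Since $R_{J_n}\ge4R_{J_{n-1}}$, the ratios $\sigma_n=s_n/R_{J_{n-1}}$ satisfy $\sigma_{n+1}\le\max\{\sigma_n/2,2\}$. Therefore, for all large $n$,

$$s_n\le2R_{J_{n-1}}\le R_{J_{n-1}+1}.$$

In such an epoch, part 1 ends with $r\le R_0$, by (9). Part 2 then gives $f-f^*\le R_0^2/(2N_n)$, so $r\le\rho_0$ by (a) and (8). Part 3 ends with $r\le\rho_{J_n+1}$, again by (9).

**All late iterates stay near a minimizer.** For large $n$, epoch $n$ thus starts with $r\le R:=\rho_{J_{n-1}}$. At levels $j\le J_{n-1}$ we have $u_02^{-J_n}\le2^j\kappa(R)\le u_0$, so Lemma 4 and (8) preserve the bound $r\le R$. At the higher levels of part 3, (9) gives $r\le\rho_j\le R$. Hence every iterate $x_T$ of epoch $n$ satisfies

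$$f(x_T)-f^*\le\tfrac12\rho_{J_{n-1}}^2\le2^{-J_n/(m-2)} .$$

Epoch $i$ has at most $5N_i^2$ steps, and $N_{i+1}\ge2N_i$. So $n\le T\le7N_n^2$, which gives $\psi(T)\le3\omega_nK_nJ_n=o(J_n)$. The theorem follows. ∎

### 3.5 Proof of Theorem 3

Assume the first alternative fails, so that Lemma 2 applies. We use a resisting oracle in the style of Nemirovski and Yudin (1983), moving the minimizer whenever GD comes close to it.

**The function.** Let $G(u)=u^3/(2+2u^2)$, which satisfies $0\le G'\le9/16$. Fix a smooth function $b$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and has $|b'|\le4$. Let $s_k=16^{-k}$, $z_0=0$ and $\varphi_0(x)=x$.

At stage $k$, we have a smooth function $\varphi_k$ with $\frac12\le\varphi_k'\le\frac32$ that equals $x-z_k$ on $I_k=[z_k-s_k,z_k+s_k]$. Run GD from $x_0=1$ on the function in $\mathcal F_1$ with derivative $G\circ\varphi_k$. If it never enters $I_k$, its error is bounded away from zero, and this function satisfies the second alternative.

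Otherwise, let $t_k$ be the first time it enters $I_k$. Choose $z_{k+1}=z_k\pm s_k/8$ so that $|x_{t_k}-z_{k+1}|\ge s_k/8$, and set

$$\varphi_{k+1}(x)=\varphi_k(x)-(z_{k+1}-z_k)\,b\big((x-z_k)/s_k\big).$$

This function has the properties required at stage $k+1$. It differs from $\varphi_k$ only inside $I_k$, so the iterates $x_0,\dots,x_{t_k}$ are unchanged. None of them lies in $I_{k+1}\subset I_k$, so $t_{k+1}>t_k$.

If the construction never stops, let $\varphi=\lim\varphi_k$ and $z=\lim z_k$, and define $f$ by $f'=G\circ\varphi$. Then $f\in\mathcal F_1$, $|z-z_k|\le s_k/2$, and

$$f(x)-f^*\asymp\min\{|x-z|^4,|x-z|^2\}.$$

So $f$ is power-like by Proposition 1. On $I_k\setminus I_{k+1}$ we have $\varphi^{(i)}=O(s_k^{1-i})$ for $0\le i\le3$. There, $f''=O(s_k^2)$, $f'''=O(s_k)$ and $f''''=O(1)$. It follows that $f'''$ exists at $z$ and is Lipschitz.

**Each stage requires a large sum of steps.** Between times $t_k$ and $t_{k+1}$, the iterate moves at least $s_k/16$ away from $x_{t_k}$. Until it has done so, $|x_t-z|\le2s_k$ and $|f'(x_t)|\le14s_k^3$. Therefore

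$$\sum_{t_k\le t<t_{k+1}}\eta_t\ge\frac{s_k/16}{14s_k^3}\ge256^{k-1}. \tag{10}$$

Let $n=n(T)$ be the largest index with $t_n\le T$. We claim that $n=o(\sqrt T)$. Suppose instead that $n\ge\epsilon\sqrt T$ for some $\epsilon>0$ and infinitely many $T$. By (10), each stage $k$ with $n/2\le k<n$ contains a step of size at least $16^{n-2}/T$. For large such $T$, this exceeds $e^{2n}$. Hence, for every fixed $\mu>0$ and all sufficiently large such $T$,

$$\sum_{t<T}\log(1+\mu\eta_t)\ge n\lfloor n/2\rfloor\ge\epsilon^2T/3 .$$

This contradicts Lemma 2 and proves the claim.

Finally, no iterate up to time $T$ lies in $I_{n+1}$. All these iterates are therefore at distance at least $s_{n+1}/2$ from $z$, and

$$\min_{t\le T}f(x_t)-f^*\gtrsim16^{-4(n+1)}=\exp(-o(\sqrt T)).\qquad∎$$

## References

- J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.
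- D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.
- J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming*, 1977.
- N. Ho, T. Ren, S. Sanghavi, P. Sarkar and R. Ward. An exponentially increasing step-size for parameter estimation in statistical models. arXiv:2205.07999, 2022.
- Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
- M. Jung, H. Cho and C. Yun. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032, 2026.
- J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. *COLT*, 2022.
- G. Kornowski and O. Shamir. Open problem: Anytime convergence rate of gradient descent. *COLT*, 2024. arXiv:2406.13888.
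- C.-P. Lee and S. J. Wright. First-order algorithms converge faster than $O(1/k)$ on convex problems. *ICML*, 2019.
- J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.
- C.-E. Tsai, I. Fatkhullin, L. Zhang and N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.
- Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.
- Z. Zhang, J. D. Lee, S. S. Du and Y. Chen. Anytime acceleration of gradient descent. *COLT*, 2025. arXiv:2411.17668.
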